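# A short proof of the proto-differentiability of quasi-solution mappings in nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy and Rockafellar showed that the Karush-Kuhn-Tucker points of a parameterized nonlinear program with $C^2$ data and tilt perturbations form a proto-differentiable multifunction wherever the Mangasarian-Fromovitz constraint qualification holds. We give an elementary proof of this theorem and of its derivative formula, with no assumption of unique multipliers. Taylor's formula shows that every limit of difference quotients obeys the derivative formula, and a nearest-point argument with one monotonicity inequality gives the converse. The only result quoted from optimization theory is the first-order multiplier rule.

## 1 Introduction

Let $f_0,\dots,f_m$ be $C^2$ functions on $\mathbb R^n\times\mathbb R^d$, and put $G=(f_1,\dots,f_m)$. For parameters $w\in\mathbb R^d$ and $v\in\mathbb R^n$, consider the problem

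$$\text{minimize } f_0(x,w)-\langle v,x\rangle \ \text{ over }\ C(w):=\{x: G(x,w)\in K\},\tag{1}$$

where $K=\{b\in\mathbb R^m: b_i\le0 \text{ for } i\le s,\ b_i=0\text{ for } i>s\}$. For $b\in K$, the normal cone $N_K(b)$ consists of the vectors $y$ with $y_i\ge0$ and $y_ib_i=0$ for all $i\le s$. For $b\notin K$ it is empty. The Karush-Kuhn-Tucker (K-K-T) conditions for (1) read

$$v\in\nabla_xf_0(x,w)+\nabla_xG(x,w)^*N_K(G(x,w)),\tag{2}$$

with $*$ denoting the transpose. The Mangasarian-Fromovitz constraint qualification at a feasible pair $(x,w)$ is

$$y\in N_K(G(x,w)),\quad \nabla_xG(x,w)^*y=0\quad\Longrightarrow\quad y=0.\tag{3}$$

Our subject is the quasi-solution mapping

$$S(w,v):=\{x: \text{(2) holds}\}.$$

Levy and Rockafellar [8, Theorems 3.1 and 3.2] proved that $S$ is proto-differentiable under (3) and computed the derivative. Their proof rests on their theory of partial subgradient mappings [9] and on a formula of Poliquin and Rockafellar [14]. Behind these lie the calculus of second-order epi-derivatives and Attouch's theorem; see [16, Chapter 13], and [13] for a later development.

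Direct calculations have since been made. Klatte and Kummer [7] treat outer graphical derivatives of stationary point mappings through nonsmooth equations. Normal cone mappings are differentiated by Gfrerer and Outrata [5] and Chieu and Hien [3], and with parameters in [4], [2] and [1]. These five papers allow weaker constraint qualifications than (3), which we do not pursue.

The proof closest to ours is that of Gfrerer and Mordukhovich [4, Theorem 3.3], in the line begun in [5]. The hard part is to show that every vector allowed by the derivative formula is attained. They obtain a second-order correction from duality in conic linear programming and turn it into a feasible arc by an error bound. They then pass to an auxiliary least-distance problem that satisfies a second-order sufficient condition.

We keep the least-distance problem but dispense with the duality, the error bound, the construction of the arc and the sufficient condition. The easy inclusion, applied to the nearest points themselves, shows that every cluster point of their difference quotients obeys the derivative formula. A monotonicity inequality, read off from that formula, leaves only one possible cluster point. The hard inclusion thus follows from the easy one.

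The ingredients have precedents. The Taylor argument for the easy inclusion is standard (cf. [5], [4]). Parameterizing a monotone graph by its resolvent is Minty's idea [12]. Identifying cluster points of difference quotients of a projection goes back at least to Mignot [11] and Haraux [6]. For the link between derivatives of resolvents and proto-derivatives, see Wachsmuth [17, Lemma 16]. What we have not found elsewhere is their use to deduce the hard inclusion from the easy one in this theorem.

Besides elementary calculus and the closedness of finitely generated cones, we use only the following classical result [10].

**Multiplier rule.** *Let $\varphi:\mathbb R^l\to\mathbb R$ and $F:\mathbb R^l\to\mathbb R^m$ be $C^1$, and let $\xi$ minimize $\varphi$ over $F^{-1}(K)$. If no nonzero $y\in N_K(F(\xi))$ has $\nabla F(\xi)^*y=0$, then $-\nabla\varphi(\xi)\in\nabla F(\xi)^*N_K(F(\xi))$.*

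## 2 Proto-derivatives

Let $\Gamma$ be a multifunction between Euclidean spaces, and let $\zeta\in\Gamma(p)$. The *outer graphical derivative* is defined by writing $\zeta'\in\Gamma'^{+}_{p,\zeta}(u)$ when, for some sequence $t_k\downarrow0$, there are $u_k\to u$ and $\zeta_k'\to\zeta'$ with

$$\zeta+t_k\zeta_k'\in\Gamma(p+t_ku_k).$$

The *inner graphical derivative* $\Gamma'^{-}_{p,\zeta}$ is defined by requiring this for every sequence $t_k\downarrow0$, so $\Gamma'^{-}_{p,\zeta}(u)\subset\Gamma'^{+}_{p,\zeta}(u)$. When the two agree, $\Gamma$ is *proto-differentiable* at $p$ for $\zeta$, and their common value is written $\Gamma'_{p,\zeta}$ (Rockafellar [15]).

A vector $\nu$ is a *proximal normal* to a closed set $E$ at $p\in E$ if, for some $c>0$,

$$\langle\nu,e-p\rangle\le c|e-p|^2\quad\text{for all } e\in E.\tag{4}$$

It suffices to check this for $e$ near $p$, since $c$ can be enlarged. If $p$ is a nearest point of $E$ to $a$, then $a-p$ satisfies (4) with $c=\frac12$. The cone $N_E(p)$ consists of all limits of proximal normals at points of $E$ tending to $p$. It is empty for $p\notin E$.

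We call a multifunction $D$ *hypomonotone* if, for some $c>0$,

$$\langle\nu_1'-\nu_2',u_1-u_2\rangle\ge-c|u_1-u_2|^2\quad\text{whenever }\nu_1'\in D(u_1),\ \nu_2'\in D(u_2).\tag{5}$$

The key observation is that a hypomonotone upper estimate for the derivative of $N_E$ is automatically exact.

**Proposition 2.1** *Let $\nu$ be a proximal normal to a closed set $E\subset\mathbb R^l$ at $p$. Suppose $D$ is hypomonotone and $(N_E)'^{+}_{p,\nu}(u)\subset D(u)$ for all $u$. Then $N_E$ is proto-differentiable at $p$ for $\nu$, with proto-derivative $D$.*

**Proof.** Given $\nu'\in D(u)$, we must show that $\nu'\in(N_E)'^{-}_{p,\nu}(u)$. Take $c$ large enough for both (4) and (5), and let $\varepsilon=1/(4c)$. For $t>0$ put

$$a_t=\varepsilon\nu+t(u+\varepsilon\nu'),$$

and let $p+tu_t$ be any nearest point of $E$ to $p+a_t$. Then $(a_t-tu_t)/\varepsilon$ is a proximal normal at that point, so

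$$\nu+t\,[\nu'+4c(u-u_t)]\in N_E(p+tu_t).\tag{6}$$

It remains to show that $u_t\to u$ as $t\downarrow0$.

Since $p\in E$, we have $|tu_t-a_t|^2\le|a_t|^2$. Expanding and using (4),

$$t^2|u_t|^2\le2\langle a_t,tu_t\rangle\le\tfrac12t^2|u_t|^2+2t^2|u+\varepsilon\nu'|\,|u_t|.$$

Hence $|u_t|\le4|u+\varepsilon\nu'|$. Let $\hat u$ be any cluster point of $u_t$ as $t\downarrow0$. By (6) and the hypothesis,

$$\nu'+4c(u-\hat u)\in(N_E)'^{+}_{p,\nu}(\hat u)\subset D(\hat u).$$

Comparing this with $\nu'\in D(u)$ in (5) gives $-4c|u-\hat u|^2\ge-c|u-\hat u|^2$. Thus $\hat u=u$. ∎

The next fact is part of [8, Proposition 2.2]. It is needed only for the single-valued case in Theorem 3.3.

**Proposition 2.2** *Suppose $\Gamma$ is single-valued near $p$, continuous at $p$, and proto-differentiable there with a single-valued proto-derivative $\Delta$. Then $\Gamma$ is B-differentiable at $p$: the mapping $\Delta$ is continuous and positively homogeneous, and $\Gamma(p+h)=\Gamma(p)+\Delta(h)+o(|h|)$.*

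**Proof.** The graph of $\Delta$ is a closed cone, and it contains no unit vector $(0,\zeta')$ because $\Delta(0)=0$. By compactness $|\Delta(h)|\le\kappa|h|$ for some $\kappa$. Closedness of the graph then gives continuity.

Let $0\ne h_k\to0$, and put $r_k=\Gamma(p+h_k)-\Gamma(p)$ and $t_k=|(h_k,r_k)|$, so that $t_k\to0$. Along a subsequence, $(h_k,r_k)/t_k$ tends to a unit vector $(h,\Delta(h))$, necessarily with $h\neq0$. Along that subsequence,

$$\frac{r_k-\Delta(h_k)}{|h_k|}=\frac{r_k/t_k-\Delta(h_k/t_k)}{|h_k|/t_k}\to0.$$

Since the original sequence was arbitrary, the expansion follows. ∎

## 3 Sensitivity Theorem

We first recall how (2) is expressed through normal cones. This is standard [16, Theorem 6.14], but the argument is short enough to include. Write $\pi(z,q)=z$ for $(z,q)\in\mathbb R^n\times\mathbb R^d$, and put

$$E=\{(x,w):G(x,w)\in K\},\qquad M(x,w)=N_{C(w)}(x).$$

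Fix $p=(x,w)\in E$ satisfying (3), and let $\Lambda=N_K(G(p))$. Constraints inactive at $p$ stay inactive nearby, and $\nabla_xG(p)^*$ does not vanish on the compact set of unit vectors in $\Lambda$. So there are $\kappa>0$ and an open neighborhood $U$ of $p$ such that, for $\tilde p\in U$,

$$N_K(G(\tilde p))\subset\Lambda,\qquad |y|\le\kappa|\nabla_xG(\tilde p)^*y|\le\kappa|\nabla G(\tilde p)^*y|\quad\text{for all } y\in\Lambda.\tag{7}$$

In particular, (3) holds throughout $E\cap U$. We claim that for $\tilde p\in U$,

$$N_E(\tilde p)=\nabla G(\tilde p)^*N_K(G(\tilde p)),\qquad M(\tilde p)=\nabla_xG(\tilde p)^*N_K(G(\tilde p))=\pi N_E(\tilde p),\tag{8}$$

and that all these normals are proximal.

Indeed, for $y\in N_K(G(\tilde p))$ the function $\langle y,G(\cdot)\rangle$ is nonpositive on $E$ and zero at $\tilde p$. By Taylor's formula, its gradient at $\tilde p$ is a proximal normal. Conversely, if $\nu$ is a proximal normal at $\tilde p$, then $\tilde p$ minimizes $c|\cdot-\tilde p|^2-\langle\nu,\cdot\rangle$ over $E$ for some $c$. The multiplier rule gives $\nu=\nabla G(\tilde p)^*y$ with $y\in N_K(G(\tilde p))$. This representation passes to limits, because (7) bounds the multipliers and $N_K$ has closed graph. The same argument with the parameter frozen gives the formula for $M$.

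For $(\tilde x,\tilde w)\in U$, the K-K-T conditions therefore take the form

$$\tilde x\in S(\tilde w,\tilde v)\iff \tilde v-\nabla_xf_0(\tilde x,\tilde w)\in M(\tilde x,\tilde w).\tag{9}$$

**Theorem 3.1** (Levy and Rockafellar) *Let the functions $f_i$ be $C^2$, let $x\in S(w,v)$, and suppose (3) holds at $(x,w)$. Put $z=v-\nabla_xf_0(x,w)$. Then $M$ is proto-differentiable at $(x,w)$ for $z$, and $S$ is proto-differentiable at $(w,v)$ for $x$, with*

$$S'_{(w,v),x}(w',v')=\big\{x':\ v'\in\nabla^2_{xx}f_0(x,w)x'+\nabla^2_{xw}f_0(x,w)w'+M'_{(x,w),z}(x',w')\big\}.$$

*In particular, if (3) holds at a feasible pair $(\bar x,\bar w)$, these conclusions hold whenever $x\in S(w,v)$ and $(x,w)$ is near enough to $(\bar x,\bar w)$.*

**Proof.** Let $p=(x,w)$, and for $u=(x',w')$ write $Bu=\nabla^2_{xx}f_0(p)x'+\nabla^2_{xw}f_0(p)w'$. Take any $t_k\downarrow0$ and $u_k=(x_k',w_k')\to u$. Let $v_k'$ and $z_k'$ be related by

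$$z_k'=v_k'-\frac{\nabla_xf_0(p+t_ku_k)-\nabla_xf_0(p)}{t_k}.$$

Then $v_k'\to v'$ if and only if $z_k'\to v'-Bu$. By (9), for large $k$,

$$x+t_kx_k'\in S(w+t_kw_k',v+t_kv_k')\iff z+t_kz_k'\in M(p+t_ku_k).$$

So, for either sign, $x'\in S'^{\pm}_{(w,v),x}(w',v')$ if and only if $v'-Bu\in M'^{\pm}_{p,z}(u)$. The first assertion thus reduces to the proto-differentiability of $M$, which is proved independently in Theorem 3.2. The last assertion follows from (7). ∎

The statement in [8] restricts only $(w,v)$ to a neighborhood. Nearness of $x$ to $\bar x$, or (3) at $(x,w)$ itself, must be understood there. To see this, take $n=m=s=1$, $f_0=0$ and $f_1(x,w)=(2-x)g(x)$, where $g\ge0$ is smooth with zero set $Z=\{0,1,\frac12,\frac14,\dots\}$. The point $\bar x=3$ belongs to $S(w,0)$ and satisfies (3). Near $(w,0,0)$, however, the graph of $S$ is $\mathbb R^d\times\{0\}\times Z$. The direction $(0,0,1)$ is attained along $t_k=2^{-k}$ but not along $t_k=3\cdot2^{-k}$, so $S$ is not proto-differentiable at $(w,0)$ for $0$.

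We turn to the derivative of $M$. With $p=(x,w)$ fixed as above, put

$$A=\nabla G(p),\qquad H(y)=\sum_{i=1}^m y_i\nabla^2f_i(p).$$

For $u=(x',w')$ and $\nu=(z,q)$, we use the same sets as [8]:

$$\begin{aligned}
Q&=\{u:\ \langle\nabla f_i(p),u\rangle\le0\text{ if } i\le s,\ f_i(p)=0;\ \ \langle\nabla f_i(p),u\rangle=0\text{ if } i>s\},\\
Y(\nu)&=\{y\in\Lambda:\ A^*y=\nu\},\\
Y_{\max}(\nu;u)&=\operatorname{argmax}\{\langle u,H(y)u\rangle:\ y\in Y(\nu)\},\\
Y'(u)&=\{y'\in\Lambda:\ y_i'=0\text{ whenever }\langle\nabla f_i(p),u\rangle\ne0\}.
\end{aligned}$$

By (7) and (8), the set $Y(\nu)$ is compact, and it is nonempty exactly when $\nu\in N_E(p)$. The cone $Y'(u)$ is finitely generated. If $u\in Q$ and $\langle\nu,u\rangle=0$, define

$$D_\nu(u)=\{H(y)u+A^*y'-y_0'\nu:\ y\in Y_{\max}(\nu;u),\ y'\in Y'(u),\ y_0'\in\mathbb R\}.$$

Otherwise put $D_\nu(u)=\emptyset$.

**Theorem 3.2** (Levy and Rockafellar) *Let $G$ be $C^2$, let (3) hold at $p=(x,w)\in E$, and let $z\in M(p)$. Then $M$ is proto-differentiable at $p$ for $z$, and*

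$$M'_{p,z}(u)=\bigcup_{q\in\mathbb R^d}\pi D_{(z,q)}(u).\tag{10}$$

*Explicitly, this set is empty if $u=(x',w')\notin Q$. If $u\in Q$, its elements are the vectors*

$$\sum_{i=1}^m y_i\big[\nabla^2_{xx}f_i(p)x'+\nabla^2_{xw}f_i(p)w'\big]+\sum_{i=1}^m y_i'\nabla_xf_i(p)-y_0'z,$$

*where $y'\in Y'(u)$, $y_0'\in\mathbb R$, and $y\in Y_{\max}((z,q);u)$ for some $q$ with $\langle(z,q),u\rangle=0$.*

**Proof.** *Step 1: the outer estimate.* To treat $M$ and $N_E$ together, let $P$ be either $\pi$ or the identity. Suppose $t_k\downarrow0$, $u_k\to u$, $\zeta_k'\to\zeta'$ and

$$\zeta+t_k\zeta_k'=P\,\nabla G(p_k)^*y^k,\qquad p_k=p+t_ku_k,\qquad y^k\in N_K(G(p_k)).\tag{11}$$

We show that $\zeta'\in PD_\nu(u)$ for some $\nu$ with $P\nu=\zeta$.

By (7) the $y^k$ are bounded, so we may assume $y^k\to y\in\Lambda$. Put $\nu=A^*y$. Then $P\nu=\zeta$, and $u\in Q$ because $p_k\in E$. If $\langle\nabla f_i(p),u\rangle\ne0$, then for large $k$ we have $f_i(p_k)\ne0$ and hence $y_i^k=0$. Thus $y^k\in Y'(u)$ for large $k$. It follows that $y\in Y'(u)$, so $\langle\nu,u\rangle=\langle y,Au\rangle=0$.

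For large $k$, $y_i\ne0$ implies $y_i^k\ne0$ and hence $f_i(p_k)=0$. Therefore $\langle y,G(p_k)\rangle=0$, while $\langle\tilde y,G(p_k)\rangle\le0$ for every $\tilde y\in Y(\nu)$. The function $\langle\tilde y-y,G(\cdot)\rangle$ has zero value and zero gradient at $p$, so

$$0\ge\langle\tilde y-y,G(p_k)\rangle=\tfrac12t_k^2\langle u,H(\tilde y-y)u\rangle+o(t_k^2).$$

This shows that $y\in Y_{\max}(\nu;u)$.

Finally, rearranging (11) gives, for large $k$,

$$\zeta_k'-P\Big(\frac{\nabla G(p_k)-A}{t_k}\Big)^{*}y^k=P\,\frac{A^*y^k-\nu}{t_k}\in P\big(A^*Y'(u)+\mathbb R\nu\big).$$

The cone on the right is finitely generated, hence closed, and the left side tends to $\zeta'-PH(y)u$. So $\zeta'\in PD_\nu(u)$.

*Step 2: $D_\nu$ is hypomonotone for each $\nu\in N_E(p)$.* Choose $c>0$ with $\|H(y)\|\le c$ on $Y(\nu)$. For $j=1,2$, let $\nu_j'\in D_\nu(u_j)$, and write

$$\nu_j'=H_ju_j+n_j,\qquad H_j\in H\big(Y_{\max}(\nu;u_j)\big),\qquad n_j\in A^*Y'(u_j)+\mathbb R\nu.$$

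Both $u_j$ lie in $Q$ and are orthogonal to $\nu$. The definitions of $Q$ and $Y'$ then give $\langle n_j,u_j\rangle=0$, $\langle n_1,u_2\rangle\le0$ and $\langle n_2,u_1\rangle\le0$. Hence $\langle n_1-n_2,u_1-u_2\rangle\ge0$. Since the $H_j$ are symmetric,

$$\begin{aligned}2\langle H_1u_1-H_2u_2,u_1-u_2\rangle={}&\langle u_1-u_2,(H_1+H_2)(u_1-u_2)\rangle\\&+\langle u_1,(H_1-H_2)u_1\rangle+\langle u_2,(H_2-H_1)u_2\rangle.\end{aligned}$$

The first term on the right is at least $-2c|u_1-u_2|^2$. The other two are nonnegative by the definition of $Y_{\max}$. This proves (5).

*Step 3: conclusion.* Let $\nu\in N_E(p)$, and recall that $\nu$ is a proximal normal. By (8) and Step 1 with $P$ the identity, $(N_E)'^{+}_{p,\nu}(u)\subset D_\nu(u)$ for all $u$. Step 2 and Proposition 2.1 then give $(N_E)'^{-}_{p,\nu}=D_\nu$. Since $M=\pi N_E$ near $p$, and $D_\nu$ has empty values for $\nu\notin N_E(p)$, we obtain

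$$\bigcup_q\pi D_{(z,q)}(u)\subset M'^{-}_{p,z}(u)\subset M'^{+}_{p,z}(u)\subset\bigcup_q\pi D_{(z,q)}(u).$$

The last inclusion is Step 1 with $P=\pi$. All these sets are therefore equal. ∎

The single-valued case, [8, Theorem 3.3], follows as well.

**Theorem 3.3** *Let the functions $f_i$ be $C^2$, let $\bar x\in S(\bar w,\bar v)$, and suppose (3) holds at $(\bar x,\bar w)$. Assume that $S$ is single-valued near $(\bar w,\bar v)$ and continuous at that point, and that its proto-derivative there is single-valued. Then $S$ is B-differentiable at $(\bar w,\bar v)$, with B-derivative given by Theorems 3.1 and 3.2.*

**Proof.** By Theorem 3.1, Proposition 2.2 applies to $\Gamma=S$. ∎
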